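# Studniarski's derivatives of convex set-valued maps: existence on subspaces of finite codimension and sharpness examples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ be a convex set-valued map from a separable Banach space to $\mathbb R^k$, and let $m>1$. Without any calmness assumption, we prove that for almost every $x$ (with respect to any nondegenerate Gaussian measure) and every $y\in F(x)$, the Studniarski derivative $D^mF(x,y)(u)$ contains zero for all $u$ in a closed subspace of codimension at most $\max\{k,\lfloor m(k-1)/2\rfloor\}$. Examples show that this number is optimal. It is also optimal for mere nonemptiness of the derivative, unless $m(k-1)/2$ is an integer larger than $k$, in which case it is optimal up to one. For convex maps on $\mathbb R^n$, we find the largest possible dimension of the exceptional set for every prescribed dimension of the subspace.

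**Keywords:** Studniarski's derivatives, convex set-valued map, Hölder calmness, exceptional set, packing dimension, sensitivity analysis

## 1. Introduction

Let $X$ be a Banach space, $F:X\to2^{\mathbb R^k}$, and $y\in F(x)$. The derivative of order $m$ which goes back to Studniarski (1986) is defined, for $u\in X$, by

$$D^mF(x,y)(u):=\{v:\ \exists t_i\to0^+,\ \exists(u_i,v_i)\to(u,v),\ \forall i,\ y+t_i^mv_i\in F(x+t_iu_i)\}.$$

Anh and Khanh (2014) developed its calculus and applied it to solution maps of inclusions and equations. In Kruger et al. (2022), derivatives of this type were used to characterize Hölder strong subregularity, isolated calmness and sharp minima.

Such a calculus is informative mainly in directions where the derivative is nonempty. Proposition 2.1 of Anh and Khanh (2014) guarantees nonemptiness when $x$ is interior to the domain and $F$ is lower semicontinuous and locally pseudo-Hölder calm of order $m$ at $(x,y)$. Their Proposition 2.2 shows that the derivative of a convex map is convex if it is strict, i.e., attained along every sequence $t_i\to0^+$. However, for $m>1$ the only convex maps covered by the first result are constant on their domains (Remark 2.1). Without the two assumptions, the directions of nonemptiness at a single point can form any closed cone (Example 2.1).

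In this paper we ask how much can be retained for convex maps if calmness and strictness are both dropped and a null set of points $x$ is discarded. No value $y\in F(x)$ is discarded. The answer is governed by

$$s:=\max\{k,\ m(k-1)/2\},\qquad \kappa=\kappa(m,k):=\lfloor s\rfloor .$$

For $X=\mathbb R^n$, outside a set of points $x$ of packing dimension at most $a+s$, the derivative contains zero on a whole linear subspace of dimension $a+1$ (Theorem 3.1). For separable $X$, it contains zero almost everywhere on a closed subspace of codimension at most $\kappa$ (Theorem 3.2). Both bounds are optimal (Theorems 4.1 and 4.2). For instance, if $k=2$ and $m=7$, codimension three always suffices. Yet there is a convex map on $\mathbb R^3$ which has, above every $x$, a point where the derivative is empty in all nonzero directions.

The closest earlier results known to us are of first order. They are the stratification of singular points of convex functions in Anderson and Klee (1952) and Alberti et al. (1992), and almost everywhere Gâteaux differentiability in Aronszajn (1976) and Phelps (1978). Arguments of that kind account for the term $k$. The other term comes from points where $y$ lies on the boundary of the range of $F$. These points form a shadow boundary of the graph; see Indrei and Nurbekyan (2013) for regularity results on shadows in one direction. We impose no growth or uniform convexity condition there, so the directions in which $F$ is flat may be one-sided and may change with the scale.

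In what follows, $m>1$ is real and $k\ge1$. A map is *convex* if its graph $\operatorname{gr}F$ is convex. We write

$$\ker D^mF(x,y):=\{u:0\in D^mF(x,y)(u)\},\qquad \operatorname{dom}D^mF(x,y):=\{u:D^mF(x,y)(u)\ne\emptyset\}.$$

The kernel is a closed cone contained in the domain. The derivative does not change when $\operatorname{gr}F$ is replaced by its closure. The Euclidean norm is $|\cdot|$, and $B$ is its closed unit ball.

Hausdorff and packing dimensions are denoted by $\dim_H\le\dim_P$. A countable union of bounded sets of upper box dimension at most $d$ has packing dimension at most $d$. In a separable Banach space, "almost every" refers to any given Gaussian measure with full support. In $\mathbb R^n$ this is the Lebesgue notion. For John's theorem, Blaschke's theorem and centroids, see Schneider (2014).

## 2. Studniarski's derivatives of convex maps

REMARK 2.1 Let $F$ be convex and $x\in\operatorname{int}\operatorname{dom}F$. Pseudo-Hölder calmness of order $m$ at $(x,y)$ means that $F(x')\cap V\subset y+\lambda\|x'-x\|^mB$ for $x'$ near $x$, with some $\lambda>0$ and some neighborhood $V$ of $y$. It forces the convex set $F(x)$ to be $\{y\}$. Considering segments through $x$, we see that $F$ is single-valued and affine on its domain. Since $m>1$, it is constant there.

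EXAMPLE 2.1 (every closed cone occurs) Let $N\ne\{0\}$ be a closed, possibly nonconvex, cone in $\mathbb R^n$. Take unit vectors $u_i\in N$ which have every unit vector of $N$ as a cluster point. Take $t_i\downarrow0$ with $t_{i+1}^{(m-1)/2}/t_i^m\to0$. Let $\operatorname{gr}F\subset\mathbb R^n\times\mathbb R$ be the convex hull of $\{(x,y):y\ge|x|\}$ and the points $(t_iu_i,t_i^{m+1})$. Then

$$\ker D^mF(0,0)=\operatorname{dom}D^mF(0,0)=N.$$

Indeed, $N$ clearly lies in the kernel. Conversely, let $(tu,t^mv)\in\operatorname{gr}F$ with $|v|\le C$ and $t$ small. Then $tu=x_0+\sum_l\alpha_lt_lu_l$, where $\alpha_l\ge0$, $\sum_l\alpha_l\le1$, and $|x_0|+\sum_l\alpha_lt_l^{m+1}\le Ct^m$. Choose $i$ with $t_{i+1}\le t^2<t_i$. The terms with $l>i$ have total norm at most $t^2$. Those with $l<i$ have total norm at most $Ct^m/t_{i-1}^m=o(t)$. Hence $\operatorname{dist}(u,N)\to0$ as $t\to0^+$. For $N=\{0\}$, omit the added points.

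Thus a subspace in the kernel cannot be assembled from directions found separately. The following lemma instead uses convexity at each scale. Fix an integer $0\le a<n$. Let $\mathcal P$ be the countable family of functions

$$p(u)=|\pi u|+\langle\xi,u\rangle,\qquad u\in\mathbb R^n,$$

where $\pi$ is a rational $a\times n$ matrix and $\xi\in\mathbb Q^n$. The first term is zero if $a=0$.

LEMMA 2.1 *Let $N\subset\mathbb R^n$ be a closed cone containing no linear subspace of dimension $a+1$.*

(i) *For each closed convex cone $\Gamma\subset N$, some $p\in\mathcal P$ satisfies $p(u)\ge2|u|$ on $\Gamma$.*

(ii) *Let $r>1$, and let $\varphi:\mathbb R^n\to[0,+\infty]$ be convex and lower semicontinuous with $\varphi(0)=0$. Suppose $u\in N$ whenever $t_i\to0^+$, $u_i\to u$ and $\varphi(t_iu_i)\le t_i^r$. Then there are a finite $\mathcal P_0\subset\mathcal P$ and $t_0>0$ such that, for each $t\in(0,t_0]$, some $p\in\mathcal P_0$ satisfies*

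$$|u|\le\max\{t,p(u)\}\quad\text{whenever }\varphi(u)\le t^r .$$

**Proof.** (i) The subspace $V=\Gamma\cap(-\Gamma)$ has dimension at most $a$. We have $\Gamma=V+\Gamma'$, where $\Gamma'=\Gamma\cap V^\perp$ is pointed. Choose $\xi\in V^\perp$ with $\langle\xi,u\rangle\ge3|u|$ on $\Gamma'$. Choose $\pi$ so that $|\pi u|$ is three times the norm of the projection of $u$ onto $V$. Then $p(u)\ge3|u|$ on $\Gamma$, and a rational approximation gives the assertion.

(ii) Enumerate $\mathcal P=\{p_1,p_2,\dots\}$ and suppose the assertion is false. Then there are $t_i\to0^+$ such that the required inequality fails at $t_i$ for each of $p_1,\dots,p_i$. By convexity of $\varphi$, the compact convex set $Q_i=\{u\in B:\varphi(t_iu)\le t_i^r\}$ contains unit vectors $u_{i,l}$ with $p_l(u_{i,l})\le1$, for all $l\le i$.

By Blaschke's theorem, a subsequence of $(Q_i)$ converges to a convex set $Q\subset N$. Apply (i) to the closed cone generated by $Q$, obtaining some $p_l$. A cluster point of $(u_{i,l})_i$ along this subsequence is a unit vector $u\in Q$ with $p_l(u)\le1$, a contradiction. ■

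The next lemma is a functional form of the known bound on the number of Macbeath regions of given width; see Arya et al. (2019) and the earlier work discussed there. We prove the affine-invariant version that we need, using the device of Minty (1962) and Dudley (1974) of adding a point to its slope. A *disk* means a nonempty compact convex set $D=-D$, possibly with empty interior.

LEMMA 2.2 *Let $D\subset\mathbb R^b$ be a disk, $M>0$, and $\sigma\ge1$. Let $H$ be convex on $w_0+3D$ with $|H|\le M$. Then $w_0+D$ can be partitioned into at most $c_b\sigma^b$ sets $A$, each having a disk $D_A$ such that $A-A\subset D_A$, $3D_A\subset\sigma^{-1}D$, and*

$$H(w+v)+H(w-v)-2H(w)\le M\sigma^{-2}\qquad(w\in A,\ v\in3D_A).\tag{2.1}$$

*The constant $c_b$ depends only on $b$.*

**Proof.** Assume $w_0=0$ and $M=1$, and work in the span of $D$, of dimension $d\le b$. The case $d=0$ is trivial. By John's theorem we may assume $B\subset D\subset\sqrt d\,B$. Then $H$ is 2-Lipschitz on $2D$. Replace it by $\inf_{w'\in2D}\{H(w')+2|\cdot-w'|\}$, which is convex and 2-Lipschitz on $\mathbb R^d$ and has the same values on $2D$.

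Put $\delta=\sigma^{-2}$. Let $G(w)\subset2B$ be the $\delta$-subdifferential of $H$ at $w$, and let $c(w)$ be its centroid in its affine hull. We have

$$c(w)-G(w)\subset d\,(G(w)-c(w)),\tag{2.2}$$

$$\langle\eta'-\eta,w'-w\rangle\ge-2\delta\qquad(\eta\in G(w),\ \eta'\in G(w')).\tag{2.3}$$

Partition $D$ into $O(\sigma^d)$ sets $A'$, on each of which the values of $w+c(w)$ form a set of diameter at most $1/\sigma$.

Let $w,w'\in A'$, $v=w'-w$, and $\gamma=c(w')-c(w)$. From $|v+\gamma|^2\le\delta$ and (2.3), we get $\langle\gamma,v\rangle\le\delta/2$ and $|v|^2\le5\delta$. For $\eta\in G(w)$, (2.3) gives

$$\langle\eta-c(w),v\rangle\le2\delta+\langle\gamma,v\rangle\le3\delta .$$

By (2.2), $|\langle\eta-c(w),v\rangle|\le3d\delta$. Set $D'=\operatorname{cl}\operatorname{conv}(A'-A')$. Then $D'\subset\sqrt5\,\sigma^{-1}B$, and

$$|\langle\eta-\eta_0,v\rangle|\le12d\delta\qquad(w\in A',\ \eta,\eta_0\in G(w),\ v\in D').$$

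Now take $w\in A'$, $v\in D'/(25d)$ and $\eta_0\in\partial H(w)$. The function $\psi(t)=H(w+tv)-H(w)-t\langle\eta_0,v\rangle$ is convex and nonnegative, with $\psi(0)=0$. The formula for the support function of the $\delta$-subdifferential (Rockafellar, 1970, Section 23) yields

$$\inf_{t>0}\frac{\psi(t)+\delta}{t}=\max_{\eta\in G(w)}\langle\eta-\eta_0,v\rangle<\frac\delta2 .$$

So $\psi(t)+\delta<t\delta/2$ for some $t$, necessarily with $t>2$. Hence $\psi(1)\le\psi(t)/t<\delta/2$. Adding the same estimate for $-v$ gives the inequality in (2.1).

Finally, put $D_A=D'/(75d)$. The set $A'$ lies in a translate of $D'$, so it is covered by a number of translates of $D_A/2$ bounded in terms of $d$. Split $A'$ accordingly into sets $A$. Both required inclusions hold. The points $w\pm v$ in (2.1) lie in $2D$, where $H$ was not changed. ■

## 3. Existence on subspaces

We first prove a covering estimate for convex functions.

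PROPOSITION 3.1 *Let $\Omega\subset\mathbb R^n$ be compact and convex, and let $f:\Omega\times\mathbb R^b\to\mathbb R$ be convex and lower semicontinuous. Let $r\ge2$, $t_0>0$, and let $\mathcal P_0\subset\mathcal P$ be finite. Let $\Sigma$ be a bounded set of pairs $(x,w)$ such that*

(i) *$x$ minimizes $f(\cdot,w)$ on $\Omega$;*

(ii) *for each $t\in(0,t_0]$, there is $p\in\mathcal P_0$, depending on $x,w,t$, with*

$$|x'-x|\le\max\{t,p(x'-x)\}\quad\text{whenever }x'\in\Omega,\ f(x',w)\le f(x,w)+t^r.\tag{3.1}$$

*Then the projection of $\Sigma$ to $\mathbb R^n$ has upper box dimension at most $a+rb/2$.*

**Proof.** The function $h(w)=\min_\Omega f(\cdot,w)$ is finite and convex. Let $L$ bound $\|\pi\|+|\xi|$ for the members of $\mathcal P_0$. Set $\lambda=2L+4$ and $\Lambda=2\lambda+1$, and fix $\rho>\Lambda$. Constants $C$ below do not depend on $\rho$, on $T$, or on the cell.

Call $Z\subset\Sigma$ a *$T$-cell* if there are a point $(x_0,w_0)$, a disk $D$, and an affine function $\ell\le h$ such that $Z\subset(x_0+TB)\times(w_0+D)$ and

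$$W(w):=\{x\in\Omega:\ |x-x_0|\le T,\ f(x,w)\le\ell(w)+(T/\rho)^r\}\ne\emptyset\quad\text{for all }w\in w_0+3D.$$

The map $W$ is convex and compact-valued. By (i), $x\in W(w)$ for $(x,w)\in Z$.

We claim that, if $\tau:=T/\rho\le t_0$, every $T$-cell $Z$ is a union of at most $C\rho^{a+rb/2}$ sets which are $\Lambda\tau$-cells.

*Step 1: subdivision in $x$.* Let

$$w\in w_0+D,\qquad w'\in w+\rho^{-1}D,\qquad x'\in W(w').\tag{3.2}$$

The point $\hat w=w+2\rho(w-w')$ lies in $w_0+3D$. For $\hat x\in W(\hat w)$, convexity gives

$$x'':=\frac{2\rho x'+\hat x}{2\rho+1}\in W(w),\qquad|x''-x'|\le\frac{2T}{2\rho+1}\le\tau.\tag{3.3}$$

Split $Z$ according to a function $p$ for which (3.1) holds with $t=\tau$. Split it further so that the values $\pi x$ on each part form a set of diameter at most $\tau$. This gives at most $C\rho^a$ parts. Fix a nonempty part $Z_1$, let $c$ be one of its values $\pi x$, and define the convex $L$-Lipschitz function

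$$P(x'):=|\pi x'-c|+\langle\xi,x'\rangle .$$

Let $(x,w)\in Z_1$, and let $w',x',x''$ be as in (3.2) and (3.3). Then

$$f(x'',w)\le\ell(w)+\tau^r\le f(x,w)+\tau^r.$$

Either alternative in (3.1) gives $|x''-x|\le p(x''-x)+(1+L)\tau$. By (3.3), $|x'-x|\le p(x'-x)+2(1+L)\tau$. Since $|\pi x-c|\le\tau$, we also have $p(x'-x)\le P(x')-P(x)+2\tau$. Therefore,

$$|x'-x|\le P(x')-P(x)+\lambda\tau.\tag{3.4}$$

*Step 2: subdivision in $w$.* Put $\delta=(\tau/\rho)^r$. On $w_0+3D$, consider the convex function

$$H(w):=\min_{x\in W(w)}\Big\{f(x,w)-\ell(w)+\frac\delta\tau\big(P(x)-P(x_0)\big)\Big\}.$$

It satisfies $|H|\le\tau^r+L\delta\rho\le M:=(1+L)\tau^r$. Apply Lemma 2.2 with $\sigma=((1+L)\rho^r)^{1/2}$. Then $M\sigma^{-2}=\delta$, and $\sigma\ge\rho$ because $r\ge2$. We obtain at most $C\rho^{rb/2}$ sets $A$, with $3D_A\subset\rho^{-1}D$.

Suppose $Z_2=\{(x,w)\in Z_1:w\in A\}$ is nonempty. Choose $(x_1,w_1)\in Z_2$ and an affine $\ell_1\le h$ with $\ell_1(w_1)=h(w_1)=f(x_1,w_1)$. We show that $Z_2$ is a $\Lambda\tau$-cell with data $(x_1,w_1)$, $D_A$, $\ell_1$.

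For $(x,w)\in Z_2$, we have $w-w_1\in D_A$. Apply (3.4) to $(x,w)$ and $(x_1,w_1)$ in both orders and add. This gives $|x-x_1|\le\lambda\tau\le\Lambda\tau$.

Next, let $v\in3D_A$, and let $x^\pm$ attain the minima defining $H(w_1\pm v)$. Use (2.1), and estimate $H(w_1)$ from above by the value at $x_1$. Since $\ell$ and $\ell_1$ are affine, we get

$$\sum_\pm\big[f(x^\pm,w_1\pm v)-\ell_1(w_1\pm v)\big]+\frac\delta\tau\sum_\pm\big[P(x^\pm)-P(x_1)\big]\le\delta .$$

By (3.4),

$$\sum_\pm\big[f(x^\pm,w_1\pm v)-\ell_1(w_1\pm v)\big]+\frac\delta\tau\sum_\pm|x^\pm-x_1|\le\Lambda\delta .$$

All four terms on the left are nonnegative. Hence

$$|x^+-x_1|\le\Lambda\tau,\qquad f(x^+,w_1+v)-\ell_1(w_1+v)\le\Lambda\delta\le(\Lambda\tau/\rho)^r.$$

This is the required nonemptiness, and the claim is proved.

*Step 3: iteration.* Take $T_0>\operatorname{diam}\Omega$ and assume also $\rho\ge T_0/t_0$. By continuity of $h$ and boundedness of $\Sigma$, the set $\Sigma$ is a union of finitely many, say $N_0$, $T_0$-cells, with small balls as disks. Applying the claim $i$ times covers its projection by at most $N_0(C\rho^{a+rb/2})^i$ balls of radius $T_0(\Lambda/\rho)^i$. So the upper box dimension is at most

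$$\frac{\log(C\rho^{a+rb/2})}{\log(\rho/\Lambda)}.$$

Let $\rho\to\infty$. ■

THEOREM 3.1 (exceptional sets) *Let $F:\mathbb R^n\to2^{\mathbb R^k}$ be convex and $0\le a<n$. Let $E_a$ be the set of points $x$ such that, for some $y\in F(x)$, $\ker D^mF(x,y)$ contains no linear subspace of dimension $a+1$. Then*

$$\dim_PE_a\le a+\max\{k,\ m(k-1)/2\}.$$

**Proof.** Call the pairs $(x,y)$ in the statement exceptional. Closing the graph does not change the kernels, and intersecting it with a closed ball can only decrease them. By countable stability of $\dim_P$, we may assume that $\operatorname{gr}F$ is compact. Let $R$ be the range of $F$. Replace $\mathbb R^k$ by the affine hull of $R$, which does not increase the bound. If $R$ is a point, that point counts as interior.

*Case 1: $y\in\operatorname{int}R$.* The kernel contains the closed convex cone generated by $F^{-1}(y)-x$. By Lemma 2.1(i), there are $p\in\mathcal P$ and a rational $\varepsilon>0$ such that

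$$y+\varepsilon B\subset R,\qquad|x''-x|\le p(x''-x)\quad\text{for all }x''\in F^{-1}(y).$$

Take two exceptional pairs $(x,y)$ and $(x',y')$ with the same $p$ and $\varepsilon$. Extend the segment from $y'$ to $y$ by the length $\varepsilon$ and use convexity as in (3.3). This gives $x''\in F^{-1}(y)$ with

$$|x''-x'|\le\varepsilon^{-1}\operatorname{diam}(\operatorname{dom}F)\,|y-y'|$$

(take $x''=x'$ if $y=y'$). Hence $|x'-x|\le p(x'-x)+C|y-y'|$. Interchanging the pairs and adding, we obtain

$$|x'-x|\le|\pi x'-\pi x|+C|y-y'|.$$

So these points $x$ form a Lipschitz image of a bounded subset of $\mathbb R^{a+k}$. There are only countably many choices of $p$ and $\varepsilon$, so this case contributes packing dimension at most $a+k$.

*Case 2: $y$ is a boundary point of $R$.* Take a supporting functional at $y$ and single out a coordinate in which its coefficient has the largest modulus. After one of finitely many signed permutations of coordinates, $y=(w,\zeta)\in\mathbb R^{k-1}\times\mathbb R$ and

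$$\zeta''-\zeta\ge-k|w''-w|\qquad\text{for all }(w'',\zeta'')\in R.\tag{3.5}$$

In these coordinates, define on $\operatorname{dom}F\times\mathbb R^{k-1}$

$$f(x',w'):=\min\{\zeta''+(k+1)|w'-w''|:\ (w'',\zeta'')\in F(x')\}.$$

This function is finite, convex and lower semicontinuous. It depends on $(x,y)$ only through the choice of coordinates.

By (3.5), $x$ minimizes $f(\cdot,w)$, with value $\zeta$. If $f(x',w)\le\zeta+\varepsilon$, a minimizing pair satisfies $|w''-w|\le\varepsilon$ and $|\zeta''-\zeta|\le k\varepsilon$. Thus

$$\operatorname{dist}(y,F(x'))\le(k+1)\big(f(x',w)-f(x,w)\big).\tag{3.6}$$

Fix $r>\max\{m,2\}$. By (3.6), Lemma 2.1(ii) applies to $N=\ker D^mF(x,y)$ and $\varphi(u)=f(x+u,w)-f(x,w)$, extended by $+\infty$. Group the exceptional pairs according to the coordinates, the family $\mathcal P_0$, and a rational $t_0$. There are countably many groups, and Proposition 3.1 applies to each of them.

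So this case contributes packing dimension at most $a+r(k-1)/2$. Letting $r\downarrow\max\{m,2\}$ completes the proof. ■

The codimension supplied by Theorem 3.1 does not depend on $n$. This allows us to pass to infinite dimensions.

THEOREM 3.2 (existence without calmness) *Let $X$ be a separable Banach space and $F:X\to2^{\mathbb R^k}$ be convex. For almost every $x\in X$ and every $y\in F(x)$, there is a closed subspace $V\subset X$ of codimension at most $\kappa(m,k)$ such that*

$$0\in D^mF(x,y)(u)\qquad\text{for all }u\in V.$$

**Proof.** Let first $\dim X=n<\infty$. If $n\le\kappa$, take $V=\{0\}$. Otherwise, use Theorem 3.1 with $a=n-\kappa-1$, and note that $a+s<n$.

Now let $X$ be infinite dimensional, and assume without loss of generality that $\operatorname{gr}F$ is closed. Let $\mu$ be the Gaussian measure. Its Cameron–Martin space is dense, and translations by its elements preserve $\mu$-null sets (Bogachev, 1998). Inside this space, choose increasing subspaces $X_n$ of dimensions $n>\kappa$ whose union is dense in $X$.

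Let $N_n(x,y)\subset X_n$ be the kernel of the $m$th-order derivative at $(0,y)$ of the map $X_n\ni u\mapsto F(x+u)$. It is contained in $\ker D^mF(x,y)$. Let $E^n$ consist of those $x$ for which, for some $y\in F(x)$, $N_n(x,y)$ contains no subspace of codimension $\kappa$ in $X_n$. By the finite-dimensional case, $E^n$ meets each translate of $X_n$ in a Lebesgue null set.

We check measurability. For compact $K\subset X_n$, the condition $N_n(x,y)\cap K\ne\emptyset$ says that for every $i$ there is $l\ge i$ such that

$$y+t^mv\in F(x+tu)\quad\text{for some }t\in[1/l,1/i],\ |v|\le1/i,\ u\in X_n\text{ with }\operatorname{dist}(u,K)\le1/i .$$

For fixed $i$ and $l$, this is a closed condition on $(x,y)$. By compactness of the Grassmannian, a closed set contains no subspace of codimension $\kappa$ if and only if it misses some finite union $K$ of closed rational balls which meets every such subspace. Thus $E^n$ is the projection of a Borel set, and so is universally measurable.

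Fubini's theorem gives $\int_{X_n}\mu(E^n+u)\,du=0$. Hence some translate $E^n+u$ with $u\in X_n$ is null, and $\mu(E^n)=0$.

Let $x\notin\bigcup_nE^n$ and $y\in F(x)$. Choose subspaces $V_n\subset N_n(x,y)$ of codimension $\kappa$ in $X_n$. An Auerbach basis of $X_n/V_n$ and the Hahn–Banach theorem give $\phi_{n,1},\dots,\phi_{n,\kappa}$ in the unit ball of $X^*$ with

$$\operatorname{dist}(u,V_n)\le\sum_{i=1}^\kappa|\phi_{n,i}(u)|\qquad(u\in X_n).$$

Along a subsequence, $\phi_{n,i}\to\phi_i$ in the weak-star topology for each $i$. Put $V=\bigcap_i\ker\phi_i$. For $u\in V\cap\bigcup_nX_n$, we have $\operatorname{dist}(u,V_n)\to0$ along this subsequence. Hence $u$ belongs to the closed set $\ker D^mF(x,y)$. Such vectors are dense in $V$, since $V$ is closed and has finite codimension. ■

EXAMPLE 3.1 (separability is essential) Let $X=\ell^1(I)$ with $I$ uncountable, and $F(x)=[\|x\|,+\infty)$. If $u\ne0$ is supported outside the support of $x$, then $\|x+tu\|=\|x\|+t\|u\|$ for $t>0$. So $D^mF(x,\|x\|)(u)=\emptyset$. Together with zero, these vectors $u$ form an infinite-dimensional subspace. Thus, for every $x$, $\operatorname{dom}D^mF(x,\|x\|)$ contains no subspace of finite codimension.

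## 4. Sharpness

All maps constructed in this section have a closed convex graph and full domain. By the Robinson–Ursescu theorem, they are lower semicontinuous at every point of the graph. So they satisfy all the assumptions of Proposition 2.1 of Anh and Khanh (2014) other than calmness.

LEMMA 4.1 *Let $b=k-1\ge1$, and let $J:X\to\mathbb R^j$ be a continuous linear surjection. Let $E\subset\mathbb R^j$ be a nonempty countable union of disjoint bounded sets $E_i$. Suppose there are bounded maps $e_i:E_i\to\mathbb R^b$, constants $c_i>0$, and exponents $r_i\in[1,m]$ with*

$$|e_i(z)-e_i(z')|^2\ge c_i|z-z'|^{r_i}\qquad(z,z'\in E_i).\tag{4.1}$$

*Then there is a convex $F:X\to2^{\mathbb R^k}$, with closed graph and $\operatorname{dom}F=X$, such that, whenever $Jx\in E_i$, some $y\in F(x)$ satisfies $\ker D^mF(x,y)=\ker J$. If $r_i<m$, then also $\operatorname{dom}D^mF(x,y)=\ker J$.*

**Proof.** Multiplying $e_i$ by a constant, assume $c_i=1$. Write $e(z)=e_i(z)$ and $r(z)=r_i$ on $E_i$. Translate the maps $e_i$ successively so far that $|e(z)|\ge(1+|z|)^m$ for all $z\in E$, and $|e(z)-e(z')|^2\ge(1+|z-z'|)^m$ for $z,z'$ in different sets $E_i$. On $\mathbb R^j\times\mathbb R^b$, define

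$$f(q,w):=\sup_{z'\in E}\big\{|q-z'|^{r(z')}+2\langle w,e(z')\rangle-|e(z')|^2\big\}.$$

This function is convex. It is finite because $|q-z'|^{r(z')}\le(1+|q|)^m|e(z')|$. Hence it is locally Lipschitz.

For $w=e(z)$, the expression in braces equals

$$|e(z)|^2+|q-z'|^{r(z')}-|e(z)-e(z')|^2 .$$

Therefore $f(z,e(z))=|e(z)|^2$, and

$$f(q,e(z))\ge f(z,e(z))+|q-z|^{r(z)}\qquad(q\in\mathbb R^j).\tag{4.2}$$

Put $F(x)=\{(w,\zeta):\zeta\ge f(Jx,w)\}$. For $Jx=z\in E$, take $y=(e(z),|e(z)|^2)$. Clearly $\ker J\subset\ker D^mF(x,y)$.

Conversely, let $y+t_l^mv_l\in F(x+t_lu_l)$, with $t_l\to0^+$ and $(u_l,v_l)\to(u,v)$. By (4.2) and the local Lipschitz property,

$$t_l^{r(z)}|Ju_l|^{r(z)}\le Ct_l^m|v_l| .$$

Thus $Ju=0$ if $v=0$ or if $r(z)<m$. ■

We use the following result: *for integers $j\ge b\ge1$, there is a surjection $[0,1]^b\to[0,1]^j$ which is Hölder continuous with exponent $b/j$.* For $b=1$ this is the classical Peano curve. For $j>b>1$ it is the solution of Arnold's problem by Badger and Palmer (2026) and Shchepin (2026, Theorem 1).

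THEOREM 4.1 (the codimension is optimal) *Let $j$ be an integer with $1\le j\le\kappa(m,k)$, and let $X$ be a Banach space with $\dim X\ge j$. There are a convex $F:X\to2^{\mathbb R^k}$ with closed graph, and a closed subspace $V$ of codimension $j$, such that for every $x\in X$ some $y\in F(x)$ satisfies*

$$\ker D^mF(x,y)=V.$$

*If $j\le k$ or $j<m(k-1)/2$, then in addition $D^mF(x,y)(u)=\emptyset$ for all $u\notin V$.*

**Proof.** Take a continuous linear surjection $J:X\to\mathbb R^j$, and let $V=\ker J$. If $j\le k$, the map $F(x)=\{(Jx,0)\}$ has the required properties, since $m>1$.

Let $k<j\le mb/2$, where $b=k-1$. Partition $E=\mathbb R^j$ into half-open unit cubes $E_i$. Let $e_i$ be a right inverse, on $E_i$, of a $(b/j)$-Hölder surjection from $[0,1]^b$ onto $\operatorname{cl}E_i$. Then (4.1) holds with $r_i=2j/b\le m$, and $r_i<m$ if $j<mb/2$. Apply Lemma 4.1. ■

REMARK 4.1 Thus $\kappa$ cannot be lowered in Theorem 3.2 for any $m$ and $k$. Suppose one asks only that the derivative be nonempty on $V$. Then $\kappa$ is still optimal, except possibly when $m(k-1)/2$ is an integer larger than $k$. In that case the optimal codimension is $\kappa$ or $\kappa-1$, and we do not decide which. The next theorem has no such exception.

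THEOREM 4.2 (the dimension is optimal) *Let $0\le a<n$. There are a convex $F:\mathbb R^n\to2^{\mathbb R^k}$, with closed graph and full domain, and a set of Hausdorff dimension $\min\{n,a+s\}$ with the following property. For each $x$ in this set, there is $y\in F(x)$ such that $\operatorname{dom}D^mF(x,y)$ contains no linear subspace of dimension $a+1$.*

**Proof.** Put $j=n-a$, and let $J:\mathbb R^n\to\mathbb R^j$ be a coordinate projection. By Theorem 3.1, only a lower bound on the dimension is needed.

Suppose $s=k$. Choose a linear map $\iota:\mathbb R^k\to\mathbb R^j$ of rank $\min\{j,k\}$ whose range contains $(1,\dots,1)$. The map

$$F(x)=\{y:\ Jx-\iota y\in\mathbb R^j_+\}$$

has full domain. If $Jx=\iota y$, every $u\in\operatorname{dom}D^mF(x,y)$ satisfies $Ju\in\mathbb R^j_+$. So every subspace in this domain lies in $\ker J$, which has dimension $a$. These points $x$ form a subspace of dimension $a+\min\{j,k\}$.

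Suppose now $s=mb/2>k$, where $b=k-1$. For $0<d<\min\{j,s\}$, choose $r$ with $\max\{1,2d/b\}<r<m$. Put $\theta=2^{-jb/d}$. Then $\theta<2^{-b}$ and $\theta^{r/2}<2^{-j}$.

Consequently, there are self-similar Cantor sets in $[0,1]^j$ and in $[0,1]^b$, each generated by $2^{jb}$ disjoint closed subcubes, with ratios $\theta$ and $\theta^{r/2}$, respectively. The first has Hausdorff dimension $d$. Points whose addresses first differ at level $l$ are at distances comparable to $\theta^l$ in the first set and to $\theta^{lr/2}$ in the second. So the address-preserving bijection satisfies (4.1) with exponent $r$.

Take disjoint translates $E_i$ of such sets in $\mathbb R^j$, with dimensions increasing to $\min\{j,s\}$. Lemma 4.1 gives a map $F$ with $\operatorname{dom}D^mF(x,y)=\ker J$ for each $x\in J^{-1}(\bigcup_iE_i)$ and a suitable $y$. This set has Hausdorff dimension at least $a+\min\{j,s\}$. ■

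## 5. Applications

Theorem 4.1 of Anh and Khanh (2014) estimates from above the derivative of the solution map of a parametrized inclusion. For convex inclusions, we obtain an estimate from below which needs no qualification condition.

COROLLARY 5.1 (solution maps) *Let $P$ be a separable Banach space, $Y$ a normed space, and $M:P\times\mathbb R^k\to2^Y$ convex. Put $S(p)=\{x:0\in M(p,x)\}$. For almost every $\bar p$ and every $\bar x\in S(\bar p)$, one has $0\in D^mS(\bar p,\bar x)(q)$ for all $q$ in a closed subspace of codimension at most $\kappa(m,k)$. This number is optimal if $\dim P\ge\kappa(m,k)$ and $Y=\mathbb R^k$.*

**Proof.** The map $S$ is convex, so Theorem 3.2 applies. For optimality, take $M(p,x)=F(p)-x$ with $F$ from Theorem 4.1 above. ■

Products and quotients of convex maps, formed pointwise from their values, need not be convex. Nevertheless, their derivatives exist on large subspaces, without the proto-differentiability assumed in Propositions 3.3 and 3.4 of Anh and Khanh (2014).

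COROLLARY 5.2 (products and quotients) *Let $X$ be a separable Banach space and $F_1,F_2:X\to2^{\mathbb R^k}$ be convex. For almost every $x$ and all $y_i\in F_i(x)$, the kernel of $D^m\langle F_1,F_2\rangle(x,\langle y_1,y_2\rangle)$ contains a closed subspace of codimension at most $\kappa(m,2k)$. If $k=1$ and $y_2\ne0$, the same holds for $D^m(F_1/F_2)(x,y_1/y_2)$.*

**Proof.** Apply Theorem 3.2 to the convex map $x\mapsto F_1(x)\times F_2(x)$. The product and the quotient are Lipschitz near $(y_1,y_2)$, so they preserve errors of order $o(t^m)$. ■
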